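\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\A}{\mathbf{A}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Sm}{\mathbf{S}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Gm}{\mathbb{G}_{\mathrm{m}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Sym}{Sym}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{Asymptotically Free Matrices from Golomb Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The pseudo-random sign matrices of Soloveychik, Xiang, and Tarokh commute, so unlike independent Wigner matrices they are not asymptotically free. We prove that changing the signs of their rows and columns according to a Golomb sequence makes them free. For every primitive polynomial and all seeds, any fixed number of its $n\times n$ matrices, masked by distinct shifts of its Golomb sequence, converge in moments to a free semicircular family at the rate $O(n^{-1/2})$. No averaging is involved. For matrices from arbitrary primitive polynomials of the same degree, an explicit relabeling of the indices has the same effect.
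\end{abstract}

\section{Introduction}
Two basic laws govern large symmetric matrices with independent random $\pm1$ entries. The spectrum of one such matrix, suitably scaled, is semicircular \cite{wigner}. Several independent ones are \textit{asymptotically free} \cite{voiculescu,dykema}. The second law determines the limiting spectra of their sums and products, and it is the one needed whenever a model contains more than one random matrix.

In simulations and in hardware it is preferable to replace coin tosses by a short deterministic recipe. The standard recipe in one dimension is a linear-feedback shift register, whose output is an $m$-sequence, or Golomb sequence \cite{golomb}. From such a sequence $\varphi$ of length $n=2^m-1$, Soloveychik, Xiang, and Tarokh \cite{sxt} built a symmetric circulant sign matrix with a semicircular limiting spectrum. Chan \cite{chan} recently pointed out gaps in their moment computation, and deduced the semicircular law for every seed from a theorem of Katz \cite{katzconv}. Soloveychik and Tarokh \cite{st} studied pairs of these matrices and their asymptotic independence on average over the seeds. That independence is of the classical kind, because circulants commute. Hence the construction reproduces the first law but not the second. We ask whether the register that generates the matrices can also make them free.

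Freeness of structured matrices is usually obtained from a number of random bits that grows at least linearly in $n$. Tulino, Caire, Shamai, and Verd\'u \cite{tcsv} proved it for a diagonal matrix and a circulant, both with independent random eigenvalues. Anderson and Farrell \cite{af} used Hadamard matrices and random signed permutations, and asked how far the randomness can be reduced. Kunisky \cite{kunisky} raised the problem of finding deterministic free pairs within restricted classes of matrices. He conjectured freeness for certain projections attached to Paley graphs and proved the first case. An algorithmic derandomization of related norm inequalities appears in \cite{wlz}. These results do not apply to Golomb matrices, and we know of no earlier proof of freeness for them.

This article answers the question affirmatively. For any shifts $a_1,\dots,a_k$ and any distinct shifts $c_1,\dots,c_k$, with $k$ fixed, the matrices
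\begin{equation}
\label{eq:intro}
\Big\{\tfrac{1}{2\sqrt n}(-1)^{\varphi(i-j+a_l)+\varphi(j-i+a_l)+\varphi(i+c_l)+\varphi(j+c_l)}\Big\}_{i,j=0}^{n-1},\qquad l=1,\dots,k,
\end{equation}
are asymptotically free and semicircular. Each is specified by $3m$ bits and can be applied to a vector in $O(n\log n)$ operations. Our main result, Proposition \ref{prop:main}, is an explicit bound on all alternating centered moments. It also covers masks from dual BCH codes of bounded designed distance, and matrices from different primitive polynomials related by bounded decimations. In this range it gives the whole joint law: different matrices with the same mask are independent, and those with different masks are free. Corollary \ref{cor:perm} replaces masks by permutations and places no restriction on the primitive polynomials.

The proof applies the matrices one at a time to a Golomb sequence and follows the $\ell$-adic sheaf attached to the resulting vector. We show that the sheaf stays irreducible. If convolution split it, the sheaf would already have a factor of the same kind as the matrix, and a ping-pong argument on its ramification excludes this. We work in the convolution category of Gabber--Loeser \cite{gl} and Katz \cite{katzconv}. Alternating convolutions with rank-one twists goes back to Katz's algorithm for rigid local systems \cite{katzrigid}. There the convolutions are invertible and preserve irreducibility automatically, which is not the case here.

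Section \ref{sec:not} fixes the notation, and Section \ref{sec:con} describes the matrices and the masks. Asymptotic freeness is proved in Section \ref{sec:free}. Section \ref{sec:ex} gives an application and two exact computations that show the limits of the result. Section \ref{sec:end} concludes.

\section{Notation}
\label{sec:not}
Throughout, $m\geqslant2$, $q=2^m$, $n=q-1$, and limits are taken as $m\to\infty$. For an $n\times n$ matrix, $\tr=\frac1n\Tr$ and $\|\cdot\|$ is the spectral norm. We write $\Tr^m_1$ for the trace from $\F_q$ to $\F_2$, and $\psi(x)=(-1)^{\Tr^m_1(x)}$. The Chebyshev polynomials $U_0=1$, $U_1=x$, $U_{r+1}=xU_r-U_{r-1}$ are orthonormal for the standard semicircular law on $[-2,2]$, where they satisfy $|U_r|\leqslant r+1$. We put $v_\pm=\max(\pm v,0)$. The unit mass at $v$ is $\delta_v$, and $\mu(v)$ is the mass that a measure $\mu$ gives to $v$.

\section{The Masked Construction}
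\label{sec:con}

\subsection{Golomb Sequences}
Fix a binary primitive polynomial $f$ of degree $m$. Its Golomb sequences are $\Tr^m_1(a\alpha^i)$, where $\alpha$ is a fixed primitive element of $\F_q$ and $a\in\F_q^*$ is the seed. Changing the seed shifts the sequence.

A \textit{label} is a pair $\lambda=(a,e)$, where $a\in\F_q^*$ and the \textit{decimation} $e\geqslant1$ is an odd integer prime to $n$. It defines the sequence $\varphi(i)=\Tr^m_1(a\beta^i)$, where $\beta\in\F_q$ satisfies $\beta^e=\alpha$. Every Golomb sequence of length $n$ has this form, and $e=1$ gives those of $f$. The matrix of \cite{sxt} is
\begin{equation}
\A_\lambda=\Big\{\tfrac1{2\sqrt n}(-1)^{\varphi(i-j)+\varphi(j-i)}\Big\}_{i,j=0}^{n-1}.
\end{equation}
We index rows and columns by $x=\alpha^i\in\F_q^*$ and work with $\Sm_\lambda=2\sqrt{n/q}\,\A_\lambda$, so that
\begin{equation}
\Sm_\lambda(x,y)=q^{-1/2}\,\psi\big(a(t+t^{-1})\big),\qquad t^e=x/y.
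\end{equation}
Its eigenvalues are normalized twisted Kloosterman sums, so $\|\Sm_\lambda\|\leqslant2$ by Weil's bound.

\begin{prop}[{\cite[Ch.~14]{katzconv}, \cite{chan}}]
For any choice of labels, the empirical spectral measure of $\Sm_\lambda$ converges to the standard semicircular law.
\end{prop}

\subsection{Masks and Freeness}
\begin{definition}
A mask is a polynomial $h\in\F_q[x]$, possibly zero, in which only odd powers of $x$ occur. We set $\D_h=\mathrm{diag}\big(\psi(h(x))\big)_{x\in\F_q^*}$.
\end{definition}
Note that $\D_h\D_{h'}=\D_{h+h'}$. The nonzero masks $cx$ are the Golomb sequences of $f$, so the matrices in (\ref{eq:intro}) have the form $\D_{cx}\A_{(a,1)}\D_{cx}$. Masks of bounded degree are the codewords of a dual BCH code.

\begin{definition}[\cite{ns}]
Consider finitely many families of $n\times n$ matrices, such that the mixed moments within each family converge. The families are asymptotically free if $\tr(\mathbf X_k\cdots\mathbf X_1)\to0$ whenever each $\mathbf X_j$ is a fixed polynomial in one family, $\tr\mathbf X_j\to0$, and neighboring factors come from different families.
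\end{definition}

\begin{definition}
A block of degree $r$ is a product $\C=U_{r_1}(\Sm_{\lambda_1})\cdots U_{r_l}(\Sm_{\lambda_l})$, where $l\geqslant1$, the labels $\lambda_i=(a_i,e_i)$ are distinct, all $r_i\geqslant1$, and $r=\sum r_i$.
\end{definition}
Blocks span the polynomials that have mean zero in independent semicircular variables. We therefore need to bound the traces of products in which blocks alternate with nonzero masks.

\section{Asymptotic Pseudo-Freeness}
\label{sec:free}
We first list the known results that we use. We then prove five lemmas and derive the main bound from them.

\subsection{Sheaves and Convolution}
Fix an odd prime $\ell$ and an isomorphism $\overline{\mathbb Q}_\ell\cong\mathbb C$. Sheaves live on the multiplicative group $\Gm$. Irreducibility and isomorphism are understood over $\overline{\F}_q$ unless stated otherwise. Let $\cL(h)$ be the Artin--Schreier sheaf of $\psi(h(x))$, and let $\kappa_d(x)=x^d$ and $\iota(x)=1/x$. A Kummer object is $\mathcal F[1]$ with $\mathcal F$ lisse, tame, and of rank one. Let $\cP$ be the category of perverse sheaves with no Kummer subobject or quotient. The two multiplicative convolutions are $*_!$ and $*_*$. The Euler characteristic $\chi_c$ is multiplicative for $*_!$.

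\begin{itemize}
\item[F1.] (\cite[Prop.~3.6.4]{gl}, \cite[Ch.~2]{katzconv}) The cone of $K*_!L\to K*_*L$ has lisse cohomology sheaves. For $K,L\in\cP$ both convolutions are perverse, and the image $K*L$ of this map lies in $\cP$.

\item[F2.] (\cite{gl}, \cite[Chs.~2--4]{katzconv}) $(\cP,*)$ is a neutral Tannakian category. The unit is the skyscraper at $1$, the dual is $\iota^*$ of the Verdier dual, and the irreducible objects are the irreducible perverse sheaves that are not Kummer. For $K\in\cP$ we have $H^i_c(\Gm,K)=0$ for $i\neq0$, and the Tannakian dimension is $\chi_c(K)$. The objects defined over $\F_q$ also form a neutral Tannakian category.

\item[F3.] (Trace formula and \cite{deligne}) Over $\F_q$, the trace function $t_K$ takes $*_!$ to convolution on $\F_q^*$, and $*_!$ preserves the property of having weights $\leqslant0$. If $K\in\cP$ has weights $\leqslant0$, then $|\sum_{x\in\F_q^*}t_K(x)|\leqslant\chi_c(K)$.

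\item[F4.] (\cite[Ch.~1]{katzgkm}) The tensor product of inertia representations with breaks $s$ and $s'$ has all breaks equal to $\max(s,s')$ if $s\neq s'$, and at most $s$ if $s=s'$. For odd $d\geqslant1$, the functor $\kappa_d^*$ multiplies the breaks at $0$ and $\infty$ by $d$, and $\kappa_{d*}$ divides them by $d$. If $h$ is a polynomial of odd degree $d$, then $\cL(h)$ is lisse on the affine line and has break $d$ at $\infty$.

\item[F5.] (Stationary phase \cite[\S\S2.3--2.4]{laumon}; see also \cite[Thm.~2.1]{rl}) Let $K$ be perverse. Then $K'=\cL(x)[1]*_!K$ is the restriction to $\Gm$ of the Fourier transform of $\iota^*K$ extended by zero, and it is perverse. Its monodromy at $\infty$ is the sum of the following pieces. A part of $K$ at $\infty$ of break $s\geqslant0$ and dimension $r$ gives break $\frac{s}{s+1}$ and dimension $r(s+1)$. A part of $K$ at $0$ of break $s>1$ gives break $\frac s{s-1}$ and dimension $r(s-1)$. The points of $\Gm$ give break $1$ and dimension $\sigma(K)$, defined in (\ref{eq:sigma}). The wild monodromy of $K'$ at $0$ comes from the parts of $K$ at $0$ with $0<s<1$, which give break $\frac s{1-s}$ and dimension $r(1-s)$.
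\end{itemize}

\subsection{Ramification Profiles}
A \textit{profile} is a pair $p=(\mu,\tau)$, where $\mu$ is a finitely supported signed measure on $\mathbb Q$ and $\tau\in\mathbb R$. Its mass and its rank are
\begin{equation}
|p|=\mu(\mathbb Q),\qquad \rho(p)=\tau+\int v_+\,d\mu .
\end{equation}
Profiles form a commutative ring with the product $pp'=(\mu*\mu',\ \tau|p'|+\tau'|p|)$. We call $p$ \textit{positive} if
\begin{equation}
\label{eq:pos}
\mu\geqslant0,\qquad \int v_+\,d\mu\leqslant\rho(p),\qquad \int v_-\,d\mu\leqslant\rho(p).
\end{equation}

Let $K$ be perverse, and let $\mathcal H^{-1}(K)$ have generic rank $\rho$, breaks $s_1,\dots,s_\rho$ at $\infty$, and breaks $s'_1,\dots,s'_\rho$ at $0$. Put
\begin{gather}
\label{eq:sigma}
\sigma(K)=\sum_{x\in\Gm}\big(\rho+\mathrm{Swan}_x\,\mathcal H^{-1}(K)-\dim\mathcal H^{-1}(K)_x+\dim\mathcal H^0(K)_x\big),\\
\mu=\sum_{s_i>0}s_i\,\delta_{1/s_i}+\sum_{s'_i>0}s'_i\,\delta_{-1/s'_i}+\sigma(K)\,\delta_0,\qquad \tau=\#\{i:s_i=0\},
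\end{gather}
and $p(K)=(\mu,\tau)$. Thus an atom $v\neq0$ stands for a part of break $1/|v|$ and dimension $|v|\mu(v)$. The profile $p(K)$ is positive and has rank $\rho$. Its mass is $\chi_c(K)$ by the Grothendieck--Ogg--Shafarevich formula \cite[Ch.~2]{katzgkm}. The tame part at $0$ has dimension $\tau_0=\tau+\int v\,d\mu$. Since $p$ is additive in exact sequences, it extends to complexes.

The next lemma is a numerical form of the local convolution theory of Rojas-Le\'on \cite{rl}, from which we also borrow the use of power maps. We include a proof because we need the tame part as well.

\begin{lemma}
\label{lem:mult}
For perverse $K$ and $L$, we have $p(K*_!L)=p(K)p(L)$.
\end{lemma}
\begin{proof}
Call a perverse $H$ standard if $H*_!K$ is perverse with profile $p(H)p(K)$ for every perverse $K$. The object $\cL(x)[1]$ has profile $(\delta_1,0)$. By F5, convolution with it preserves $\tau$, and the new measure agrees with $\delta_1*\mu$ away from $0$. The total masses agree, so the two measures coincide. Hence $\cL(x)[1]$ is standard.

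Let $d$ be odd. The functor $\kappa_{d*}$ moves each atom $v$ to $dv$ and multiplies $\tau$ by $d$. The functor $\kappa_d^*$ moves $v$ to $v/d$, multiplies its mass by $d$, and preserves $\tau$. Base change gives
\begin{equation}
\cL(x^d)[1]*_!K=\kappa_d^*\big(\cL(x)[1]*_!\kappa_{d*}K\big),
\end{equation}
so $\cL(x^d)[1]$, whose profile is $(d\delta_{1/d},0)$, is standard. Inversion reflects $\mu$ and replaces $\tau$ by $\tau_0$. This is a ring automorphism, so $\cL(x^{-d})[1]$ is standard too. Convolving these objects, we obtain for every nonzero rational $t$ with odd denominator a standard $H_t$ whose measure is a positive multiple of $\delta_t$.

Next let $p(K)=(\mu,\tau)$ and $p(L)=(\mu',\tau')$. We claim that
\begin{equation}
\label{eq:rank}
\rho\big(p(K*_!L)\big)=\rho\big(p(K)p(L)\big)\quad\text{if }\mu(v)\mu'(-v)=0\text{ for all }v\neq0.
\end{equation}
The stalk of $K*_!L$ at $x$ is the compactly supported cohomology of $K(y)\otimes L(x/y)$. For general $x$ the two factors have no common singularity in $\Gm$. By assumption they have no common positive break at $y=0$ or at $y=\infty$. Let $\mu_+$ and $\mu_-$ be the masses of the open positive and negative half-lines. By F4 and the Grothendieck--Ogg--Shafarevich formula, the left side of (\ref{eq:rank}) equals
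\begin{equation}
\rho\mu'(0)+\rho'\mu(0)+\iint_{uv<0}\max(|u|,|v|)\,d\mu(u)d\mu'(v)+\tau\mu'_-+\tau'\mu_-+\tau_0\mu'_++\tau'_0\mu_+ .
\end{equation}
Substitute the expressions for $\rho,\rho',\tau_0,\tau_0'$. The terms containing $\tau$ or $\tau'$ add up to $\tau|p(L)|+\tau'|p(K)|$. The others give the integral of
\begin{equation}
u_+1_{v=0}+v_+1_{u=0}+\max(|u|,|v|)1_{uv<0}+u1_{v>0}+v1_{u>0}=(u+v)_+ ,
\end{equation}
which proves (\ref{eq:rank}).

Now let $K$ and $L$ be arbitrary. For all but finitely many $t$, formula (\ref{eq:rank}) applies to $K$ and $L*_!H_t$. It also applies to each perverse cohomology sheaf of $K*_!L$ and $H_t$. By associativity, the difference $(\tilde\mu,\tilde\tau)=p(K*_!L)-p(K)p(L)$ has rank zero after multiplication by $p(H_t)$. This difference has mass zero, so $\tilde\tau+\int(v+t)_+\,d\tilde\mu=0$ for a dense set of $t$, and by continuity for all $t$. Differentiating twice gives $\tilde\mu=0$, and then $\tilde\tau=0$.
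\end{proof}

\subsection{An Irreducibility Criterion}
For an integer $w\geqslant1$, put $b_w=(\delta_w+\delta_{-w},0)$. For $\lambda=(a,e)$ let
\begin{equation}
N_\lambda=\kappa_{e*}\cL\big(a(x+x^{-1})\big)[1]\otimes(-q^{-1/2})^{\deg}.
\end{equation}
This object is defined and self-dual over $\F_q$, and it has weight $0$. We have $t_{N_\lambda}(x/y)=\Sm_\lambda(x,y)$ and $p(N_\lambda)=b_e$. The sheaves $\cL(ux+u'/x)$ with $u,u'\in\overline{\F}_q$ are pairwise non-isomorphic, and
\begin{equation}
\label{eq:pull}
\kappa_e^*N_\lambda\cong\bigoplus_{\omega^e=1}\cL\big(a\omega x+a/(\omega x)\big)[1].
\end{equation}
Hence $N_\lambda$ is irreducible by Mackey's criterion.

\begin{lemma}
\label{lem:N}
The objects $N_\lambda$ have the following properties.
\begin{itemize}
\item[(a)] $N_\lambda*K=N_\lambda*_!K$ for all $K\in\cP$.
\item[(b)] If $L\in\cP$ has dimension one and $N_\lambda*L\cong N_{\lambda'}$, then $L$ is the unit and $\lambda=\lambda'$.
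\item[(c)] The Tannakian group of $N_\lambda$ is $SL_2$, both over $\overline{\F}_q$ and over $\F_q$.
\end{itemize}
\end{lemma}
For $e=1$, part (c) is due to Katz \cite[Ch.~14]{katzconv}.
\begin{proof}
(a) By generic base change, at a general point $\xi^e$ the map in F1 is the map $R\Gamma_c\to R\Gamma$ for the complex $\kappa_e^*K\otimes\cL(a\xi/y+ay/\xi)[1]$. The sheaves $\cL(uy)$ give distinct characters of the wild inertia group at $\infty$, and the same holds for $\cL(u/y)$ at $0$. So for all but finitely many $\xi$ the complex is totally wild at both points, and the map is an isomorphism. Its cone is lisse and generically zero, hence zero.

(b) Let $\lambda'=(a',e')$. By (a) and Lemma \ref{lem:mult}, $b_ep(L)=b_{e'}$. If $p(L)$ had two atoms, the left side would have at least three. It follows that $p(L)=(\delta_0,0)$ and $e=e'$. Thus $L$ has rank zero and is the skyscraper at some point $\xi^e$. By (\ref{eq:pull}), $a\omega/\xi=a'=a\xi/\omega$ for some $\omega$ with $\omega^e=1$. In characteristic two this forces $\xi=\omega$, so $\xi^e=1$ and $a=a'$.

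(c) Write $N=N_\lambda$. Its group $G$ over $\overline{\F}_q$ is an irreducible subgroup of $GL_2$. Since $N\cong N^\vee\cong N*(\det N)^{-1}$, part (b) gives $G\subset SL_2$. The profiles $b_e^r$ of the powers of $N$ have unbounded supports. These powers therefore have infinitely many irreducible constituents, and $G$ is infinite. So $G$ is $SL_2$ or the normalizer of a maximal torus. The normalizer has a character $L$ of order two with $N*L\cong N$, which (b) excludes. Over $\F_q$, the group contains $G$ and preserves a nondegenerate bilinear form. That form is $SL_2$-invariant, hence alternating, so the group is again $SL_2$.
\end{proof}

To a block $\C=\prod U_{r_i}(\Sm_{\lambda_i})$ we attach an object and a profile,
\begin{equation}
C=\Sym^{r_1}N_{\lambda_1}*\cdots*\Sym^{r_l}N_{\lambda_l},\qquad p_C=\prod_iU_{r_i}(b_{e_i}).
\end{equation}
By Lemma \ref{lem:N}(c), $N_\lambda*\Sym^rN_\lambda\cong\Sym^{r+1}N_\lambda\oplus\Sym^{r-1}N_\lambda$ over $\F_q$. This is the Chebyshev recursion, so Lemmas \ref{lem:mult} and \ref{lem:N}(a) give by induction
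\begin{equation}
\label{eq:block}
p(C*K)=p_C\,p(K),\qquad t_{C*K}=\C\,t_K\qquad(K\in\cP),
\end{equation}
the second identity for $K$ defined over $\F_q$. If $K$ has weights $\leqslant0$, so does $C*K$, since it is a direct summand of an iterated $*_!$ convolution.

The measure of $U_r(b_e)$ is $\delta_{-re}+\delta_{(2-r)e}+\dots+\delta_{re}$. For $r\geqslant1$, each of its atoms has a neighbor at distance $2e$. Therefore its convolution $\mu$ with any nonnegative measure satisfies
\begin{equation}
\label{eq:div}
\mu(v)\leqslant\mu(v-2e)+\mu(v+2e)\quad\text{for all }v.
\end{equation}
We say that a profile has a \textit{spike} if there is a $v$ such that $\mu(v)>\mu(v-2e)+\mu(v+2e)$ for all integers $e\geqslant1$.

\begin{lemma}
\label{lem:irr}
If $K\in\cP$ is irreducible and $p(K)$ has a spike, then $C*K$ is irreducible for every block.
\end{lemma}
\begin{proof}
Write $N_i=N_{\lambda_i}$, and let $G$ be the Tannakian group of $K\oplus N_1\oplus\dots\oplus N_l$. It is reductive, because this faithful representation is semisimple. Let $H_i$ be the kernel of the surjection $G\to SL_2$ given by $N_i$. Exactly one simple ideal of the Lie algebra of $G$ maps onto $\mathfrak{sl}_2$, so the corresponding connected subgroup $G_i$ is normal in $G$. The isogeny $G_i\to SL_2$ is an isomorphism, since $SL_2$ is simply connected. Hence $G=G_i\times H_i$. The irreducible representations of $G$ are thus exactly the products $\Sym^rN_i*L$, where $r\geqslant0$ and $L$ is irreducible and trivial on $G_i$.

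In this decomposition of $K$ we have $r=0$, since otherwise (\ref{eq:block}) and (\ref{eq:div}) would contradict the spike. For $N_j$ with $j\neq i$, the dimension gives $r\leqslant1$, and Lemma \ref{lem:N}(b) excludes $r=1$. So $G_i$ acts trivially on $K$ and on all $N_j$ with $j\neq i$. Now convolve $K$ with the factors $\Sym^{r_i}N_i$ one at a time. Before the $i$-th step the object is irreducible and trivial on $G_i$, so it is irreducible after that step.
\end{proof}

\subsection{The Ping-Pong Argument}
It remains to show that every nonzero mask creates a spike. For masks of degree one this requires control of the mass near the origin. Let $g(v)=v$ for $0<v<1$, let $g(1)=\frac43$, and let $g=0$ elsewhere.

\begin{definition}
A positive profile of rank $\rho$ is thin if
\begin{equation}
\label{eq:thin}
\mu(0)<\tfrac34\rho,\qquad\mu(-1)<\tfrac12\rho,\qquad\mu(-2)<\tfrac13\rho.
\end{equation}
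A thin profile is spread if, in addition,
\begin{equation}
\label{eq:spread}
\int_{(0,1/3]}v\,d\mu<\tfrac12\rho,\qquad\int g\,d\mu+\mu(1-2e)<\rho\quad\text{for all integers }e\geqslant1.
\end{equation}
\end{definition}
Both properties are preserved by linear combinations with positive coefficients.

\begin{lemma}
\label{lem:ping}
If $p$ is thin, then for every block the profile $p_Cp$ is spread and has rank at least $2\rho(p)$.
\end{lemma}
\begin{proof}
Normalize $\rho(p)=1$. By (\ref{eq:pos}), $\mu(v)\leqslant1/|v|$ for $v\neq0$. Together with (\ref{eq:thin}), this gives $\mu(j)\leqslant1$ for every integer $j$.

We first show that $b_wp$ is spread. Its measure is $\mu_1(v)=\mu(v-w)+\mu(v+w)$. Put $J=\int(w-|v|)_+\,d\mu$. The identity $(v+w)_\pm+(v-w)_\pm=2v_\pm+(w-|v|)_+$ shows that $b_wp$ is positive and has rank $\rho_1=2+J$.

If $w=1$, then $J\geqslant\mu(0)$ and $\mu(-1)+3\mu(-3)\leqslant1$, so
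\begin{equation}
\mu_1(0)<\tfrac12+1,\qquad\mu_1(-1)<\tfrac13+\tfrac38+\tfrac J2,\qquad\mu_1(-2)\leqslant\tfrac13+\tfrac23\mu(-1)<\tfrac23 .
\end{equation}
If $w\geqslant2$, then $J\geqslant\mu(w-1)+2\mu(w-2)$, so
\begin{equation}
\mu_1(0)\leqslant1,\qquad\mu_1(-1)\leqslant\tfrac13+\tfrac12+\tfrac J2,\qquad\mu_1(-2)\leqslant\tfrac14+\tfrac13+\tfrac J3 .
\end{equation}
In both cases $b_wp$ is thin.

The mass of $\mu_1$ on $(0,\frac13]$ comes from atoms of $\mu$ with $v\leqslant-\frac23$ or $v\geqslant1$. By (\ref{eq:pos}) it is at most $\frac32+1$. So the first integral in (\ref{eq:spread}) is at most $\frac56<\frac12\rho_1$. For the second condition, note that
\begin{equation}
g(v+w)\leqslant(w-|v|)_++\tfrac13\,1_{v=1-w},\qquad g(v-w)\leqslant\frac{4\,v_+}{3(w+1)}.
\end{equation}
Therefore
\begin{equation}
\int g\,d\mu_1+\mu_1(1-2e)-J\leqslant\tfrac13\mu(1-w)+\frac4{3(w+1)}+\mu(1-2e+w)+\mu(1-2e-w).
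\end{equation}
For $w=1$ the right side is strictly less than $\frac14+\frac23+\frac34+\frac13=2$. For $w\geqslant2$ it is at most $\frac16+\frac49+1+\frac13<2$. Hence $b_wp$ is spread. Applying this twice, so is $b_w^2p$.

Finally, $p_C=(\nu,0)$, where $\nu$ is a symmetric nonnegative measure on $\mathbb Z$ of mass at least $2$. By (\ref{eq:div}), $\nu(0)\leqslant2\nu(2e_1)$. Thus
\begin{equation}
p_C=\tfrac12\nu(0)\,b_{e_1}^2+\sum_{w\geqslant1}c_wb_w,\qquad c_w\geqslant0,
\end{equation}
and $p_Cp$ is spread. Each factor $b_w$ has mass $2$ and at least doubles the rank, so $\rho(p_Cp)\geqslant|p_C|\geqslant2$.
\end{proof}

\begin{lemma}
\label{lem:pong}
Let $M$ be perverse with a spread profile, and let $h$ be a nonzero mask. Then the profile of $M\otimes\cL(h)$ is thin and has a spike.
\end{lemma}
\begin{proof}
Let $\mu$ and $\mu'$ be the measures before and after the twist. The twist changes neither the rank $\rho$ nor the measure on $v\leqslant0$, so the new profile is thin. Let $d=\deg h$ and $t=1/d$. By F4, all breaks at $\infty$ below $d$ become $d$, and breaks below $d$ can arise only from the part whose break was $d$. Comparing dimensions,
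\begin{equation}
t\mu'(t)\geqslant\rho-\int_{(0,t]}v\,d\mu,\qquad v\mu'(v)\leqslant t\mu(t)\quad(v>t).
\end{equation}
If $d\geqslant3$, then (\ref{eq:spread}) gives $\mu'(t)>\frac32\rho$, while (\ref{eq:pos}) gives $\mu'(t-2e)+\mu'(t+2e)\leqslant\frac35\rho+\frac12\rho$. If $d=1$, then $\mu'(1+2e)\leqslant\frac13\mu(1)$, and so
\begin{equation}
\mu'(1)-\mu'(1+2e)-\mu'(1-2e)\geqslant\rho-\int g\,d\mu-\mu(1-2e)>0.
\end{equation}
In both cases there is a spike at $t$.
\end{proof}

\subsection{The Main Result}
\begin{prop}
\label{prop:main}
Let $f$ be any primitive polynomial of degree $m\geqslant2$, and let $k,d,E\geqslant1$. Let $\C_1,\dots,\C_k$ be blocks of total degree $R$, with arbitrary seeds and with decimations at most $E$. Let $h_1,\dots,h_k$ be masks of degree at most $d$, where $h_1,\dots,h_{k-1}$ are nonzero. Then
\begin{equation}
\label{eq:main}
\big|\tr\big(\D_{h_k}\C_k\cdots\D_{h_1}\C_1\big)\big|\leqslant\frac{6^R(dE)^k}{\sqrt{n+1}}.
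\end{equation}
\end{prop}
\begin{proof}
Denote the product by $\W$, and put $\z_u=(\psi(ux))_{x\in\F_q^*}$. Fix $u\in\F_q^*$. Let $h'_j=h_j$ for $j<k$ and $h'_k=h_k+ux$, and define
\begin{equation}
K_0=\cL(ux)[1]\otimes(-q^{-1/2})^{\deg},\qquad M_j=C_j*K_{j-1},\qquad K_j=M_j\otimes\cL(h'_j).
\end{equation}
The object $K_0\in\cP$ is irreducible, and its profile $(\delta_1,0)$ is thin and has a spike. Suppose that $K_{j-1}$ has these properties. Then $M_j$ is irreducible by Lemma \ref{lem:irr}. By Lemma \ref{lem:ping}, its profile is spread and its rank is at least two. So $K_j$ is irreducible and not Kummer, and it lies in $\cP$. If $j<k$, its profile is thin and has a spike by Lemma \ref{lem:pong}. By induction, $K_k\in\cP$.

All these objects have weights $\leqslant0$, and $t_{K_0}=q^{-1/2}\z_u$. By (\ref{eq:block}) and F3,
\begin{equation}
q^{-1/2}\,|\z_u^\top\W\z_u|=\Big|\sum_xt_{K_k}(x)\Big|\leqslant|p(K_k)|.
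\end{equation}

Let $B_j$ be the larger of the mass and the rank of $p(K_j)$, so that $B_0=1$. If $\C_j$ has degree $r$, then the measure of $p_{C_j}$ is symmetric, has mass at most $2^r$, and is supported in $[-rE,rE]$. Since $(v+w)_+\leqslant v_++w_+$, the profile of $M_j$ has mass at most $2^rB_{j-1}$ and rank at most $2^r(1+rE/2)B_{j-1}$. The twist preserves the rank and increases the mass by at most $d$ times the rank. Hence
\begin{equation}
B_j\leqslant2^r\big(1+d+\tfrac12drE\big)B_{j-1}\leqslant2^r\cdot\tfrac52\,r\,dE\,B_{j-1}\leqslant5^rdE\,B_{j-1}.
\end{equation}
It follows that $|\z_u^\top\W\z_u|\leqslant5^R(dE)^k\sqrt q$ for all $u\neq0$. For $u=0$ we use $|\z_0^\top\W\z_0|\leqslant n\|\W\|\leqslant2^Rn$. Since $\sum_{u\in\F_q}\z_u\z_u^\top=q\I$ and $q\geqslant4$,
\begin{equation}
|\tr\W|=\frac1{nq}\Big|\sum_{u\in\F_q}\z_u^\top\W\z_u\Big|\leqslant\frac{5^R(dE)^k}{\sqrt q}+\frac{2^R}q\leqslant\frac{6^R(dE)^k}{\sqrt q}.\qedhere
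\end{equation}
\end{proof}

In the corollaries the number of matrices is fixed, while the polynomials, seeds, and masks may vary with $m$.

\begin{corollary}
\label{cor:free}
Suppose that the decimations and the degrees of the masks stay bounded.
\begin{itemize}
\item[(a)] Matrices $\Sm_\lambda$ with distinct labels converge in moments to independent semicircular variables.
\item[(b)] Such a family is asymptotically free from any family $\{\D_h\}$ whose masks are linearly independent over $\F_2$.
\item[(c)] Let $h_1,\dots,h_k$ be distinct masks and $\Lambda_1,\dots,\Lambda_k$ any sets of labels. Then the families $\{\D_{h_j}\Sm_\lambda\D_{h_j}\}_{\lambda\in\Lambda_j}$, $j=1,\dots,k$, are asymptotically free.
\end{itemize}
Every mixed moment is within $O(n^{-1/2})$ of its limit, uniformly in $f$, the seeds, and the masks.
\end{corollary}
\begin{proof}
Part (a) is (\ref{eq:main}) with one block and the zero mask. For (b), Weil's bound gives $|\tr\D_h|\leqslant d\sqrt q/n$ for $h\neq0$. So the centered polynomials in the two families are spanned by the blocks and by the $\D_h$ with $h\neq0$, respectively. An alternating product that contains a block takes the form (\ref{eq:main}) once a mask at its right end, if there is one, is moved to the left end. For (c), neighboring blocks from families $i\neq j$ are separated by $\D_{h_i+h_j}$ with $h_i+h_j\neq0$, so (\ref{eq:main}) applies again. Every word in the matrices is a linear combination of the identity and such alternating products, with boundedly many bounded coefficients. This gives the rate.
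\end{proof}
Part (a) can also be obtained directly by the methods of \cite[Chs.~13--14]{katzconv}. The new statements are (b) and (c). Part (c) with $d=E=1$ is the claim made about (\ref{eq:intro}).

The masks can be traded for permutations. For $c\in\F_q$, define an involution of $\F_q^*$ by $\pi_c(x)=x+c$ if $x\neq c$, and $\pi_c(x)=x$ if $x=c$.

\begin{corollary}
\label{cor:perm}
For $l=1,\dots,k$, take the matrix built from a Golomb sequence $\Tr^m_1(a_l\alpha_l^i)$, where the primitive elements $\alpha_l$ and the seeds $a_l$ are arbitrary. Give its $i$-th row and column the index $\pi_{c_l}(\alpha_l^i)$, where $c_1,\dots,c_k\in\F_q$ are distinct. The resulting matrices are asymptotically free and semicircular.
\end{corollary}
\begin{proof}
Up to scaling, the $l$-th matrix is $\Pm_{c_l}\Sm_{(a_l,1)}\Pm_{c_l}$, where $\Pm_c$ is the matrix of $\pi_c$. On functions on all of $\F_q$, let $\mathbf\Pi_t$ be dilation by $t$ and $\tilde\Pm_c$ translation by $c$. Then $\tilde\Pm_c$ differs from $\Pm_c\oplus1$ by a matrix of rank at most one, and
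\begin{equation}
\tilde\Sm_a=q^{-1/2}\sum_{t\neq0}\psi\big(a(t+t^{-1})\big)\mathbf\Pi_t=\Sm_{(a,1)}\oplus\theta_a
\end{equation}
for a scalar $|\theta_a|\leqslant2$. Conjugation by the Walsh--Hadamard matrix $q^{-1/2}(\psi(xy))_{x,y}$ takes $\mathbf\Pi_t$ to $\mathbf\Pi_{1/t}$, so it fixes $\tilde\Sm_a$. It takes $\tilde\Pm_c$ to $\D_{cx}\oplus1$. Hence each mixed moment of our matrices differs by $O(1/n)$ from that of the matrices $\D_{c_lx}\Sm_{(a_l,1)}\D_{c_lx}$, and Corollary \ref{cor:free} applies.
\end{proof}
For example, let $z$ be the shift-and-add permutation of $\varphi$. It is defined by $z(0)=0$ and, for $i\neq0$, by $\varphi(j)+\varphi(j+i)=\varphi(j+z(i))$ for all $j$. Taking $c_1=0$ and $c_2=1$, we see that every matrix $\{a_{ij}\}$ of \cite{sxt} is asymptotically free from its own rearrangement $\{a_{z(i)z(j)}\}$.

\section{Examples}
\label{sec:ex}
In this section $\Sm=\Sm_{(a,1)}$.

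\textit{Rectangular matrices.} Deterministic matrices obeying the Marchenko--Pastur law with a prescribed aspect ratio are named as a goal in \cite{sxt}. For dyadic ratios, submatrices of $\Sm$ suffice. Fix a nonempty $\Omega\subset\{0,1\}^l$ and put $\gamma=|\Omega|/2^l$. Let $\mathbf Y$ consist of the rows $i$ of $\Sm$ for which $(\varphi(i),\dots,\varphi(i+l-1))\in\Omega$. The projection onto these rows is a polynomial in the matrices $\D_{a\alpha^jx}$, $0\leqslant j<l$, and its normalized trace tends to $\gamma$. By Corollary \ref{cor:free}(b) it is asymptotically free from $\Sm^2$, whose limiting free cumulants all equal $1$. By the compression formula \cite[Lecture~14]{ns}, the $r$-th free cumulant of $\mathbf Y\mathbf Y^\top$ tends to $\gamma^{r-1}$. So for every seed its spectrum converges to the Marchenko--Pastur law with ratio $\gamma$.

\textit{The rate is exact.} For $c\neq0$,
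\begin{equation}
\Tr\big((\D_{cx}\Sm)^3\big)=q^{-3/2}\sum_{x,y,z\neq0}\psi\big(c(x+y+z)\big)\,\psi\Big(a\Big(\frac{y+z}x+\frac{x+z}y+\frac{x+y}z\Big)\Big).
\end{equation}
The second factor is invariant under scaling of $(x,y,z)$. Averaging over scalings replaces the first factor by $(q1_{x+y+z=0}-1)/n$. On the $n(n-1)$ triples with $x+y+z=0$ the second factor equals $\psi(a)$. Hence
\begin{equation}
\tr\big((\D_{cx}\Sm)^3\big)=\frac{n-1}n\cdot\frac{\psi(a)}{\sqrt q}-\frac{\tr(\Sm^3)}n ,
\end{equation}
and the order $n^{-1/2}$ in (\ref{eq:main}) cannot be improved.

\textit{Norms need not converge to the free values.} Let $m$ be even. Take $a$ and distinct $c_1,\dots,c_k$ in the subfield of order $\sqrt q$, on which $\psi=1$. Each $\D_{c_jx}\Sm\D_{c_jx}$ then has all entries equal to $q^{-1/2}$ in the rows and columns indexed by the nonzero elements of that subfield. So the sum of these matrices has norm at least $k(1-q^{-1/2})$. Its limiting spectrum is $[-2\sqrt k,2\sqrt k]$, and for $k\geqslant5$ there is an outlier. A statement valid for all seeds therefore cannot include convergence of norms to those of the free limit.

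\section{Conclusions}
\label{sec:end}
We have shown that masking by the output of their own shift register makes Golomb matrices asymptotically free for every seed, with an explicit error term of the optimal order. An explicit relabeling does the same for matrices from arbitrary primitive polynomials. This gives sign matrices of logarithmic description length with the same limiting mixed moments as independent Wigner matrices. Our bound is trivial when the mask and the matrices are related only by a very large decimation, and that case remains open.

\begin{thebibliography}{99}
\bibitem{wigner} E. P. Wigner, ``Characteristic vectors of bordered matrices with infinite dimensions,'' \emph{Ann. of Math.}, vol. 62, pp. 548--564, 1955.
\bibitem{voiculescu} D. Voiculescu, ``Limit laws for random matrices and free products,'' \emph{Invent. Math.}, vol. 104, pp. 201--220, 1991.
\bibitem{dykema} K. Dykema, ``On certain free product factors via an extended matrix model,'' \emph{J. Funct. Anal.}, vol. 112, pp. 31--60, 1993.
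\bibitem{golomb} S. W. Golomb, \emph{Shift Register Sequences}. Holden-Day, 1967.
\bibitem{sxt} I. Soloveychik, Y. Xiang, and V. Tarokh, ``Symmetric pseudo-random matrices,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 4, pp. 3179--3196, 2018.
\bibitem{chan} C. H. Chan, ``Comment on `Symmetric pseudo-random matrices','' arXiv:2609.30689, 2026.
\bibitem{katzconv} N. M. Katz, \emph{Convolution and Equidistribution: Sato--Tate Theorems for Finite-Field Mellin Transforms}. Princeton University Press, 2012.
\bibitem{st} I. Soloveychik and V. Tarokh, ``Asymptotically pseudo-independent matrices,'' arXiv:1809.00408, 2018.
\bibitem{tcsv} A. M. Tulino, G. Caire, S. Shamai, and S. Verd\'u, ``Capacity of channels with frequency-selective and time-selective fading,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 3, pp. 1187--1215, 2010.
\bibitem{af} G. W. Anderson and B. Farrell, ``Asymptotically liberating sequences of random unitary matrices,'' \emph{Adv. Math.}, vol. 255, pp. 381--413, 2014.
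\bibitem{kunisky} D. Kunisky, ``Spectral pseudorandomness and the road to improved clique number bounds for Paley graphs,'' arXiv:2303.16475, 2023.
\bibitem{wlz} R. Wang, L. C. Lau, and H. Zhou, ``Derandomizing matrix concentration inequalities from free probability,'' arXiv:2601.08111, 2026.
\bibitem{gl} O. Gabber and F. Loeser, ``Faisceaux pervers $\ell$-adiques sur un tore,'' \emph{Duke Math. J.}, vol. 83, pp. 501--606, 1996.
\bibitem{katzrigid} N. M. Katz, \emph{Rigid Local Systems}. Princeton University Press, 1996.
\bibitem{ns} A. Nica and R. Speicher, \emph{Lectures on the Combinatorics of Free Probability}. Cambridge University Press, 2006.
\bibitem{deligne} P. Deligne, ``La conjecture de Weil. II,'' \emph{Publ. Math. IH\'ES}, vol. 52, pp. 137--252, 1980.
\bibitem{katzgkm} N. M. Katz, \emph{Gauss Sums, Kloosterman Sums, and Monodromy Groups}. Princeton University Press, 1988.
\bibitem{laumon} G. Laumon, ``Transformation de Fourier, constantes d'\'equations fonctionnelles et conjecture de Weil,'' \emph{Publ. Math. IH\'ES}, vol. 65, pp. 131--210, 1987.
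\bibitem{rl} A. Rojas-Le\'on, ``Local convolution of $\ell$-adic sheaves on the torus,'' \emph{Math. Z.}, vol. 274, 2013; arXiv:1106.1398.
\end{thebibliography}
\end{document}
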